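# Exponential and root-exponential convergence rates for the moment-SoS hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moment-sum-of-squares hierarchy for infinite-dimensional linear programs with a real analytic optimal solution. The main application is the exit location of an elliptic diffusion from a smooth semialgebraic domain. For this problem Schlosser, Tacchi-Bénard and Lazarev proved an algebraic rate, and a superpolynomial rate was known on the ball. Under their hypotheses, we prove that the error at level $\ell$ is $O(e^{-c\sqrt\ell})$. It is $O(e^{-c\ell})$ if the boundary is algebraically regular, whichever inequalities describe it. We show that both rates are optimal up to the constant $c$. The upper bounds follow from a general theorem, which also gives exponential convergence for a class of optimal control problems.

**Keywords.** Moment-SoS hierarchy; generalized moment problem; convergence rates; exit location; Nash functions.

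## 1 Introduction

**Context.** The moment-SoS hierarchy approximates a linear program (LP) over functions by semidefinite programs indexed by a level $\ell$. Following the analysis of optimal control in [11], Schlosser, Tacchi-Bénard and Lazarev [16] gave a general procedure for bounding its error. One approximates an optimal function by polynomials, moves the approximation into the interior of the feasible set, and applies the effective Positivstellensatz of [2]. For the exit location problem of [9], this gives the rate
$$O\big(\ell^{-1/((2.5+s)nL)}\big)\quad\text{for every }s>0,\tag{1}$$
where $n$ is the dimension and $L$ is a Łojasiewicz exponent [16, Section 4.3]. Schlosser and Tacchi [15] obtained $O(\ell^{-s})$ for every $s$ on the unit ball, using a trigonometric certificate on the sphere. To our knowledge, these are the best rates stated for this problem.

Algebraic rates for other moment problems appear in [6]. Effective Positivstellensätze have also improved [8], and their optimal dependence on the positivity margin is now known [18, 20]. That dependence is algebraic, so inserting the new bounds into the procedure of [16] can only give another algebraic rate.

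**Contribution.** Theorem 3.5 gives exponential or root-exponential convergence for LPs whose optimal solution has an analytic certificate. With it we determine the worst-case error of the exit location hierarchy, without modifying the hierarchy.

| Setting | Previous rate | Upper bound (Theorem 4.1) | Lower bound (Section 5) |
|---|---|---|---|
| Hypotheses of [16] | (1) | $e^{-c\sqrt\ell}$ | $e^{-C\sqrt\ell}$, for $n\ge3$ |
| Algebraically regular boundary | (1) | $e^{-c\ell}$ | $e^{-C\ell}$ |
| Unit ball | $\ell^{-s}$ for all $s$ | $e^{-c\ell}$ | $e^{-C\ell}$ |

Adding the products of the boundary inequalities always restores the exponential rate.

Several ideas come from earlier work. We keep the approximation and inward perturbation steps of [16], and we use the observation of [15] that the optimal function satisfies its constraints with equality. Truncating regular square roots to obtain polynomial certificates is a technique of [1] and [20, Section 3]. In [20] the functions are holomorphic on a large polydisc, whereas solutions of boundary value problems may extend only slightly beyond the domain. Proposition 3.1 deals with this difficulty.

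Zhao and Gan [20, Sections 5 and 7] showed that removing products of constraints at accuracy $\delta$ costs a factor $\exp(\Theta(\log^2\delta))$ in certificate size. The square root in our rate reflects the same phenomenon. Lemma 3.3 is a dual counterpart of their upper bound, proved by reweighting pseudo-moments in the spirit of [3]. Our root-exponential lower bound combines the sign obstruction of Jacobi and Prestel [10], which also underlies examples in [18, 20], with rapidly growing moments as in [5].

**Outline.** Section 2 collects the tools, and Section 3 proves the general theorem. Section 4 applies it to exit location and optimal control. Section 5 contains the lower bounds, and Section 6 discusses limitations.

## 2 Preliminaries: the moment-SoS hierarchy

### 2.1 Basic notations

Let $\mathbb R_d[x]$ be the space of polynomials of degree at most $d$. We write $|p|_1$ for the sum of the absolute values of the coefficients of $p$, and $\|f\|_A=\sup_A|f|$. The positive constants $C,c$ depend only on the fixed data and may change from line to line. Estimates in $\ell$ are meant for all sufficiently large $\ell$. As in [16], Assumptions are permanent and Conditions are invoked explicitly.

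For polynomials $h=(h_1,\dots,h_r)$, put $h_0=1$, $h^I=\prod_{i\in I}h_i$ and $S(h)=\{x:h_i(x)\ge0\ \forall i\}$. The quadratic module $\mathcal Q(h)$ consists of the sums $\sum_{i=0}^r\sigma_ih_i$ in which each $\sigma_i$ is a sum of squares (SoS). Requiring $\deg(\sigma_ih_i)\le2\ell$ defines $\mathcal Q_\ell(h)$.

**Assumption 1.** Every tuple $h$ of constraints satisfies $S(h)\neq\emptyset$ and $1-|x|^2\in\mathcal Q_{k_0}(h)$ for some $k_0$.

A *complex neighborhood* of a compact set $X\subset\mathbb R^n$ is a bounded open set $\Omega\subset\mathbb C^n$ that contains $X$ and is invariant under conjugation. Let $\mathcal H(\Omega)$ be the real Banach algebra of bounded holomorphic functions on $\Omega$ with $F(\bar z)=\overline{F(z)}$. A function that is real analytic near $X$ belongs to $\mathcal H(\Omega)$ for small $\Omega$, and identities valid near $X$ persist on small $\Omega$.

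A *Nash function* is a $C^\infty$ semialgebraic function on an open semialgebraic set. Nash functions are analytic [4, Section 8.1].

For every ball $B\subset\mathbb R^n$, expansion in Legendre polynomials on a cube inside $B$ gives
$$|p|_1\le C^{d+1}\|p\|_{L^1(B)}\qquad(p\in\mathbb R_d[x]).\tag{2}$$
The same bound follows for the $L^2$ and supremum norms.

### 2.2 Positivstellensätze and polynomial approximation

**Theorem 2.1 (Putinar [14]).** Every polynomial that is positive on $S(h)$ belongs to $\mathcal Q(h)$.

**Theorem 2.2 (Vanishing functions [4, Sections 4.4 and 8.5]).** If a polynomial $t$ vanishes on $S(h)$, there are $m\ge1$ and SoS polynomials $\sigma_I$ with
$$t^{2m}+\sum_{I\subset\{1,\dots,r\}}\sigma_Ih^I=0.\tag{3}$$
The same holds if $t$ is a Nash function on a neighborhood of $S(h)$, with each $\sigma_I$ a sum of squares of Nash functions on that neighborhood.

After multiplying (3) by an even power of $t$, we may take $m$ to be a power of two.

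**Theorem 2.3 (Bernstein–Walsh–Siciak, uniform version [17, 13]).** Let $\Omega$ be a complex neighborhood of a compact set $X\subset\mathbb R^n$. There is a complex neighborhood $\Omega'\subset\Omega$ of $X$ such that, for all $F\in\mathcal H(\Omega)$ and all $d$, some $F_d\in\mathbb R_d[x]$ satisfies
$$\|F-F_d\|_{\Omega'}\le Ce^{-cd}\|F\|_\Omega .$$

This theorem is usually stated on a polynomially convex compact set. It applies here because $X$ is polynomially convex, and so has a polynomially convex compact neighborhood in $\Omega$.

A *state of order $\ell$* for $h$ is a linear form $Z$ on $\mathbb R_{2\ell}[x]$ that is nonnegative on $\mathcal Q_\ell(h)$ and has $Z(1)=1$. It satisfies the Cauchy–Schwarz inequality $Z(\sigma pq)^2\le Z(\sigma p^2)Z(\sigma q^2)$ for $\sigma\in\mathcal Q_k(h)$ and $p,q\in\mathbb R_{\ell-k}[x]$. The next lemma is standard.

**Lemma 2.4 (States and certificates).**

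1. For every polynomial $p$, we have $|p|_1\pm p\in\mathcal Q_{\deg p+k_0}(h)$.
2. If $p\in\mathbb R_{2\ell}[x]$ and $Z(p)>0$ for all states of order $\ell$, then $p\in\mathcal Q_{2\ell+k_0}(h)$.

*Proof.* We have $1-x_j^2\in\mathcal Q_{k_0}(h)$. Induction with $1-p^2q^2=(1-p^2)+p^2(1-q^2)$ gives $1-x^{2\alpha}\in\mathcal Q_{|\alpha|+k_0}(h)$. Item 1 follows from $2(1\pm x^\alpha)=(1\pm x^\alpha)^2+1-x^{2\alpha}$.

By item 1, the constant $1$ is interior to the cone $\mathcal Q_{2\ell+k_0}(h)\cap\mathbb R_{2\ell}[x]$. If $p$ is outside this cone, there is a nonzero linear form $Z$, nonnegative on the cone, with $Z(p)\le0$. Then $Z(1)>0$, and $Z/Z(1)$ is a state of order $\ell$. ∎

### 2.3 The functional LP and its hierarchy

Let $Y$ be a compact subset of a Euclidean space and $T$ a finite signed measure on $Y$. Given finitely many sets $X_i=S(h^{(i)})$, polynomials $g_i$ and linear operators $\mathcal A_i$, define
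$$\kappa^\star=\inf\{\langle T,w\rangle:\ w\in\mathbb R[y],\ \mathcal A_iw-g_i\ge0\text{ on }X_i\ \ \forall i\},$$
$$\kappa_\ell=\inf\{\langle T,w\rangle:\ w\in\mathbb R[y],\ \mathcal A_iw-g_i\in\mathcal Q_\ell(h^{(i)})\ \ \forall i\}.$$
The first problem is dual to a generalized moment problem. The sequence $\kappa_\ell$ is nonincreasing and bounded below by $\kappa^\star$.

**Assumption 2.** Each $\mathcal A_i$ is a finite sum of operators $w\mapsto q\cdot(\partial^\alpha w)\circ\pi$, where $q$ is a polynomial and $\pi$ is a polynomial map with $\pi(X_i)\subset Y$.

## 3 Method for convergence rates computation

We first extend states to analytic functions. We then show that these extensions nearly annihilate Nash functions that vanish on the feasible set. In Sections 3.1 and 3.2 we fix $h$ and write $X=S(h)$.

### 3.1 Extending states to analytic functions

**Proposition 3.1 (Localization).** Let $\Omega$ be any complex neighborhood of $X$. Every state $Z$ of order $\ell$ satisfies
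$$|Z(p)|\le C\|p\|_\Omega\qquad\text{whenever }\deg p\le c\ell.$$

*Proof.* Let $p\in\mathbb R_d[x]$ with $d\ge1$. All polynomials and certificates below have degree $O(d)$, so the argument is valid when $d\le c\ell$.

Consider the seminorm $\langle f\rangle=Z(f^2)^{1/2}$. By the Markov–Lukács theorem, a univariate polynomial $\varphi\ge0$ on $[-1,1]$ has the form $\sigma_0+(1-s^2)\sigma_1$, with SoS $\sigma_0,\sigma_1$ and terms of degree at most $\deg\varphi+1$. Hence
$$Z(\varphi(x_j)f^2)\ge0.\tag{4}$$
Applying (4) repeatedly gives, for arbitrary univariate $\varphi_j$ and multivariate $q$,
$$\Big\langle\prod_j\varphi_j(x_j)\Big\rangle\le\prod_j\|\varphi_j\|_{[-1,1]},\qquad\langle qf\rangle\le|q|_1\langle f\rangle.\tag{5}$$

Choose $\rho>0$ so that $\Omega$ contains the closed polydisc of radius $2\rho$ around each point of $X$. Call $a\in[-1,1]^n$ *far* if its distance to $X$ in the maximum norm is at least $\rho$, and *near* otherwise. By compactness, there is $\eta>0$ with $\min_ih_i(a)\le-\eta$ at every far point. For $a\in[-1,1]^n$, write
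$$h_i=h_i(a)+\sum_j(x_j-a_j)r_{ija},\qquad|r_{ija}|_1\le B,$$
with $B>0$ and the degrees bounded independently of $a$. Fix $\delta\le\min\{1,\rho/2,\eta/(2nB)\}$ such that $2/\delta$ is an integer.

Partition $[-1,1]$ into intervals of length $\delta$. For each midpoint $b$, let $\varphi_b(s)$ be the probability that the mean of $m$ independent $\pm1$ variables with expectation $s$ lies in the interval of $b$. These are polynomials of degree at most $m$. They are nonnegative on $[-1,1]$ and sum to $1$. By Hoeffding's inequality,
$$\varphi_b(s)\le\tau:=e^{-m\delta^2/8}\qquad\text{if }s\in[-1,1],\ |s-b|\ge\delta.$$
Take $m=Ad$, with a constant $A$ large enough that $\tau\le(\delta/2)^d$. For each vector $a$ of midpoints, put $\psi_a=\prod_j\varphi_{a_j}(x_j)$. Then $\sum_a\psi_a=1$, and the number of terms is independent of $d$. It suffices to bound each $Z(\psi_ap)$.

*Near points.* For $k\le d$ we have $\|(s-b)^k\varphi_b\|_{[-1,1]}\le\max\{\delta^k,2^k\tau\}=\delta^k$. Expand $p$ at $a$. Cauchy's estimates and (5) give
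$$|Z(\psi_ap)|\le\sum_\alpha\|p\|_\Omega(2\delta)^{-|\alpha|}\delta^{|\alpha|}\le2^n\|p\|_\Omega.$$

*Far points.* On $[-1,1]$ we have $(s-b)^2\varphi_b^2\le\delta^2\varphi_b^2+4\tau^2$. By (4) and (5), it follows that $\langle(x_j-a_j)\psi_a\rangle\le\delta\langle\psi_a\rangle+2\tau$. Choosing $i$ with $h_i(a)\le-\eta$, we get
$$0\le Z(h_i\psi_a^2)\le-\eta\langle\psi_a\rangle^2+nB\langle\psi_a\rangle\big(\delta\langle\psi_a\rangle+2\tau\big).$$
Thus $\langle\psi_a\rangle\le4nB\tau/\eta$. Since $\Omega$ contains a real ball, (2) yields
$$|Z(\psi_ap)|\le\langle\psi_a\rangle|p|_1\le\tau C^{d+1}\|p\|_\Omega .$$
This is at most $C\|p\|_\Omega$ if $A$ is large enough. ∎

**Corollary 3.2 (Analytic extension).** Let $\Omega$ be a complex neighborhood of $X$. For every state $Z$ of order $\ell$, there is a linear form $\Lambda$ on $\mathcal H(\Omega)$ that agrees with $Z$ in degrees at most $c\ell$ and satisfies
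$$|\Lambda(F)|\le C\|F\|_\Omega,\qquad\Lambda(h_iF^2)\ge-Ce^{-c\ell}\|F\|_\Omega^2\quad(0\le i\le r).\tag{6}$$

*Proof.* Take $\Omega'$ from Theorem 2.3. Proposition 3.1 on $\Omega'$ and the Hahn–Banach theorem give an extension with $|\Lambda(F)|\le C\|F\|_{\Omega'}$. If $d$ is a sufficiently small fixed fraction of $\ell$, then
$$\Lambda(h_iF^2)=Z(h_iF_d^2)+\Lambda\big(h_i(F^2-F_d^2)\big)\ge-Ce^{-cd}\|F\|_\Omega^2.\qquad∎$$

### 3.2 Functions vanishing on the feasible set

A state need not be nonnegative on the products in (3). The next proof reweights it until slightly perturbed products become positive.

**Lemma 3.3 (Reweighting).** Let $R=F^2+\sum_I\sigma_Ih^I$, with $F$ a polynomial and $\sigma_I$ SoS polynomials. There is $C$ such that, for every integer $N\ge C$ and every state $Z$ of order at least $CN$,
$$Z(R^2)\le e^{-CN^2}\quad\Longrightarrow\quad Z(F^2)\le Ce^{-N/4}.$$

*Proof.* Rescale the $h_i$, and then the whole identity, by small positive constants. By Lemma 2.4 we may assume that $\frac14-h_i^2$, $\frac12-\sigma_I$ and $\frac12-F^2$ belong to $\mathcal Q(h)$.

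Put $\delta=e^{-N}$ and $b_0=F^2+\delta$. Let $b_1,\dots,b_J$ enumerate the polynomials $\sigma_I+\delta$ and $(h_i+\delta)^2$. Each $b_j$ is SoS. Moreover $b_j-\delta^2$ and $1-b_j$ belong to $\mathcal Q_k(h)$, with $k$ independent of $N$. For $\alpha\in\mathbb N^{J+1}$, set
$$M(\alpha)=Z(b^\alpha),\qquad Z_\alpha(p)=\frac{Z(b^\alpha p)}{M(\alpha)},\qquad\rho_j(\alpha)=Z_\alpha(b_j)=\frac{M(\alpha+\mathbf e_j)}{M(\alpha)}.$$
We only use $|\alpha|=O(N)$. By taking $C$ large, we may therefore treat $Z_\alpha$ as a state of any fixed order. We have $\delta^2\le\rho_j\le1$ and $\delta^{2|\alpha|}\le M(\alpha)\le1$. By Cauchy–Schwarz, $\rho_j$ is nondecreasing in $\alpha_j$.

Fix a power of two $q\ge r+2$. Call $\alpha$ *good* if
$$\rho_j(\alpha+q\mathbf e_j)\le(1+\eta)\rho_j(\alpha)\qquad(1\le j\le J),$$
where $\eta>0$ is chosen in Step 1 and depends only on $q$.

**Step 1: products are positive at good indices.** Let $\alpha$ be good. For $1\le j\le J$ and $k\le q$, telescoping gives
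$$1\le Z_\alpha\big((b_j/\rho_j(\alpha))^k\big)\le(1+\eta)^k.$$
Define $y_j=b_j/\rho_j(\alpha)$ if $b_j=\sigma_I+\delta$, and $y_j=(h_i+\delta)/\sqrt{\rho_j(\alpha)}$ if $b_j=(h_i+\delta)^2$. We claim that $m_k:=Z_\alpha(y_j^k)=1+O(\eta)$ for all $k\le q$.

Only odd $k$ in the second case need an argument. There the even moments up to order $2q$ are $1+O(\eta)$. By Cauchy–Schwarz, $m_k$ and $m_{k+2}$ are at most $1+O(\eta)$. Since $y_j\in\mathcal Q(h)$, they are nonnegative and satisfy $m_km_{k+2}\ge m_{k+1}^2\ge1$. This proves the claim.

It follows that $Z_\alpha((y_j-1)^q)=O(\eta)$. Iterating Cauchy–Schwarz gives
$$|Z_\alpha(z_1\cdots z_q)|\le\prod_lZ_\alpha(z_l^q)^{1/q}$$
for polynomials $z_l$ of bounded degree. Writing $y_j=1+(y_j-1)$ and expanding, we see that $Z_\alpha$ takes the value $1+O(\eta^{1/q})$ on any product of at most $q$ of the $y_j$. For small $\eta$ we conclude that
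$$Z_\alpha\Big((\sigma_I+\delta)\prod_{i\in I}(h_i+\delta)\Big)>0\qquad\text{for all }I.\tag{7}$$

**Step 2: $\rho_0$ is small at good indices.** The sum over $I$ of the polynomials in (7) is $R-F^2+\delta R_\delta$, where $R_\delta$ has bounded degree and coefficients. Lemma 2.4 bounds $Z_\alpha(R_\delta)$ by a constant. For $C$ large, the hypothesis gives
$$|Z_\alpha(R)|\le\frac{Z(R^2)^{1/2}M(2\alpha)^{1/2}}{M(\alpha)}\le Z(R^2)^{1/2}\delta^{-2|\alpha|}\le\delta.$$
Hence $\rho_0(\alpha)\le C_1\delta\le1$ at every good $\alpha$, for a constant $C_1$.

**Step 3: averaging.** Put $N_1=\lceil4Jq/\log(1+\eta)\rceil N$ and $N_0=8JN_1$. Consider the box $0\le\alpha_0<N_0$, $0\le\alpha_j<N_1$ for $j\ge1$.

Along a line of the box in direction $j\ge1$, the nonnegative numbers $\log\rho_j(\alpha+q\mathbf e_j)-\log\rho_j(\alpha)$ sum to at most $2qN$. At most a fraction $1/(2J)$ of them can exceed $\log(1+\eta)$. Thus at least half of the box is good, and the average of $\log\rho_0$ over the box is at most $\frac12\log(C_1\delta)$.

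On the other hand, for fixed $\alpha'=(\alpha_1,\dots,\alpha_J)$, the average over $\alpha_0$ equals
$$\frac1{N_0}\log\frac{M(N_0,\alpha')}{M(0,\alpha')}\ge\frac1{N_0}\log\big(\delta^{2JN_1}Z(b_0)^{N_0}\big)=\log Z(b_0)+\frac14\log\delta.$$
Comparing the two bounds gives $Z(F^2)\le Z(b_0)\le C_1^{1/2}\delta^{1/4}$. ∎

**Proposition 3.4 (Quantitative Nullstellensatz).** Let $t$ be a Nash function near $X$ that vanishes on $X$, and let $a$ be analytic near $X$. For every sufficiently small $\Omega$, the forms of Corollary 3.2 satisfy
$$|\Lambda(at)|\le Ce^{-c\sqrt\ell}.$$
The bound improves to $Ce^{-c\ell}$ if $t$ is a polynomial or if $\mathcal Q(h)$ is closed under multiplication.

*Proof.* Take $\Omega$ so small that $a\in\mathcal H(\Omega)$ and that (3), with its decompositions into squares, holds in $\mathcal H(\Omega)$. For fixed $F,G\in\mathcal H(\Omega)$ and $0<\lambda\le1$, applying (6) to $(\lambda F\pm G)^2$ gives
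$$2\lambda|\Lambda(FG)|\le C\lambda^2+\Lambda(G^2)+Ce^{-c\ell}.$$
So $\Lambda(G^2)\le\epsilon$ with $e^{-c\ell}\le\epsilon\le1$ implies $|\Lambda(FG)|\le C\sqrt\epsilon$. Use this with $F=1$ and $G=t^m,t^{m/2},\dots,t^2$, and finally with $F=a$ and $G=t$. It therefore suffices to prove the stated upper bounds for $\Lambda(t^{2m})$.

If $t$ is a polynomial, apply Lemma 3.3 with $F=t^m$, $R=0$ and $N=\lfloor c\ell\rfloor$. If $\mathcal Q(h)$ is closed under multiplication, then each $h^I$ lies in $\mathcal Q(h)$, and (3) and (6) give the bound directly.

In the general case, let $f=(f_1,\dots,f_k)$ list positive multiples of $h_1,\dots,h_r$, of $t^m$, and of the functions whose squares make up the $\sigma_I$. Choose the multiples so that $\sum_j\|f_j\|_\Omega^2\le\frac12$. In new variables $\xi\in\mathbb R^k$, identity (3) reads $R(f)=0$, where
$$R(\xi)=\xi_{r+1}^2+\sum_I\tilde\sigma_I(\xi)\prod_{i\in I}\xi_i$$
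and the $\tilde\sigma_I$ are SoS polynomials.

Put $\tilde h=(\xi_1,\dots,\xi_r,1-|\xi|^2)$, and let $\nu$ be the uniform probability measure on $S(\tilde h)$. The function $1-\sum_jf_j^2$ is a square in $\mathcal H(\Omega)$, and $\|p(f)\|_\Omega\le|p|_1$. By (6) and (2), for $0\le i\le r+1$,
$$\Lambda\big(\tilde h_i(f)p(f)^2\big)\ge-Ce^{-c_1\ell}|p|_1^2,\qquad\int\tilde h_ip^2\,d\nu\ge C^{-\deg p-1}|p|_1^2,$$
with a constant $c_1>0$. Set $\epsilon=e^{-c_1\ell/2}$. Then
$$\tilde Z(p)=(1-\epsilon)\Lambda(p(f))+\epsilon\int p\,d\nu$$
is a state of order $\lfloor\sqrt\ell\rfloor$ for $\tilde h$, and $\tilde Z(R^2)\le C\epsilon$. Lemma 3.3 applies with $N=\lfloor c\sqrt\ell\rfloor$. It gives $\tilde Z(\xi_{r+1}^2)\le Ce^{-c\sqrt\ell}$, and hence the required bound on $\Lambda(t^{2m})$. ∎

### 3.3 Obtaining the convergence rates

**Condition 1 (Slater).** Some polynomial $w^\circ$ satisfies $\mathcal A_iw^\circ-g_i>0$ on $X_i$ for all $i$.

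**Condition 2 (Analytic certificate).** There is a function $\bar w$, analytic near $Y$, with $\langle T,\bar w\rangle\le\kappa^\star$ and such that, near each $X_i$,
$$\mathcal A_i\bar w-g_i=\sum_{j\ge0}\sigma_{ij}h_j^{(i)}+\sum_ka_{ik}t_{ik}.\tag{8}$$
Here all sums are finite, the $\sigma_{ij}$ are sums of squares of analytic functions, the $a_{ik}$ are analytic, and the $t_{ik}$ are Nash functions vanishing on $X_i$.

**Theorem 3.5 (General convergence rate).** Under Conditions 1 and 2,
$$0\le\kappa_\ell-\kappa^\star\le Ce^{-c\sqrt\ell}.$$
Suppose in addition that, for each $i$, either all $t_{ik}$ are polynomials or $\mathcal Q(h^{(i)})$ is closed under multiplication. Then $\kappa_\ell-\kappa^\star\le Ce^{-c\ell}$.

*Proof.* Theorem 2.3 gives $w_d\in\mathbb R_d[y]$ within $Ce^{-cd}$ of $\bar w$ on a complex neighborhood of $Y$. By Assumption 2, $p_{i,d}=\mathcal A_iw_d-g_i$ has degree $O(d)$. By Cauchy's estimates, it is within $Ce^{-cd}$ of the function (8) on a small fixed complex neighborhood of $X_i$.

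Let $d$ be a sufficiently small fixed fraction of $\ell$. Corollary 3.2 and Proposition 3.4 show that every state of order $\ell$ for $h^{(i)}$ satisfies
$$Z(p_{i,d})=\Lambda(p_{i,d})\ge-\epsilon,$$
where $\epsilon=Ce^{-c\sqrt\ell}$ in general and $\epsilon=Ce^{-c\ell}$ under the additional hypothesis.

By Theorem 2.1, there is $\gamma>0$ with $Z(\mathcal A_iw^\circ-g_i)\ge\gamma$ for all these states. Put $\theta=2\epsilon/\gamma$ and $w=(1-\theta)w_d+\theta w^\circ$. Then $Z(\mathcal A_iw-g_i)\ge\epsilon>0$. By Lemma 2.4, $w$ is feasible at level $2\ell+k_0$. Its cost is at most $\kappa^\star+Ce^{-cd}+C\epsilon$. Monotonicity of $\kappa_\ell$ finishes the proof. ∎

## 4 Application: dynamical systems

### 4.1 Exit location of stochastic processes

Let $X\subset\mathbb R^n$ be bounded and open, with $n\ge2$, and let $x_0\in X$. Consider a diffusion with drift $f_0$ and diffusion matrix $\mathrm F$. Its generator is
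$$\mathcal Gv=\tfrac12\operatorname{tr}(\mathrm F\mathrm F^\top\nabla^2v)+f_0\cdot\nabla v.$$
Let $v^\star(x)$ be the expected value of $g$ at the point where the process started at $x$ first leaves $X$. Together with Assumption 1, the following hypotheses are those of [16, Section 4.3].

**Condition 3.** The data $f_0,\mathrm F,g$ are polynomial, and $\mathrm F\mathrm F^\top$ is positive definite on $\overline X$. The set $X$ has $C^\infty$ boundary, $\overline X=S(h)$ and $\partial X=S(h_\partial)$.

The hierarchy of [9, 16] and its error are
$$v_\ell^\star=\sup\{v(x_0):\ v\in\mathbb R[x],\ \mathcal Gv\in\mathcal Q_\ell(h),\ g-v\in\mathcal Q_\ell(h_\partial)\},\qquad E_\ell=v^\star(x_0)-v_\ell^\star.$$
The sign convention for the drift plays no role below. We call $\partial X$ *algebraically regular* if, at each of its points, some polynomial vanishing on $\partial X$ has nonzero gradient. This is a property of the set and does not involve $h_\partial$.

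**Theorem 4.1 (Convergence rate for exit location).** Under Condition 3,
$$0\le E_\ell\le Ce^{-c\sqrt\ell}.$$
If $\partial X$ is algebraically regular, or if $\mathcal Q(h_\partial)$ is closed under multiplication, then
$$E_\ell\le Ce^{-c\ell}.$$

*Proof.* The signed distance $t$ to $\partial X$ is semialgebraic and is $C^\infty$ on a tubular neighborhood. It is therefore a Nash function. Since $\nabla t\ne0$, the boundary is an analytic hypersurface.

The function $v^\star$ is the $C^\infty(\overline X)$ solution of $\mathcal Gv=0$ in $X$ with $v=g$ on $\partial X$ [7, Theorems 6.14 and 6.19]. By the theorem of Morrey and Nirenberg [12], a smooth solution of an elliptic Dirichlet problem with analytic coefficients, data and boundary is analytic and extends analytically across the boundary. Consequently
$$\mathcal Gv^\star=0\ \text{ near }\overline X,\qquad g-v^\star=at\ \text{ near }\partial X,$$
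with $a$ analytic. The maximum principle gives $v\le v^\star$ whenever $\mathcal Gv\ge0$ on $X$ and $v\le g$ on $\partial X$. Thus Condition 2 holds with $Y=\overline X$, $T=-\delta_{x_0}$ and $\bar w=v^\star$.

For Condition 1, take $v^\circ=(x_1+2)^k-B$. We have
$$\mathcal Gv^\circ=k(x_1+2)^{k-2}\Big(\tfrac{k-1}2(\mathrm F\mathrm F^\top)_{11}+(x_1+2)(f_0)_1\Big),$$
which is positive on $\overline X$ for large $k$. Then $g-v^\circ>0$ on $\partial X$ for large $B$. Theorem 3.5 now gives the first bound, and the second when $\mathcal Q(h_\partial)$ is closed under multiplication.

Finally, suppose that $\partial X$ is algebraically regular. By compactness there are finitely many polynomials $P_j$ vanishing on $\partial X$ whose gradients have no common zero there. Write $P_j=u_jt$ with $u_j$ analytic. Then $u=\sum_ju_j^2$ is positive near $\partial X$, and
$$g-v^\star=\sum_j\frac{au_j}{u}P_j.$$
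This is (8) with polynomial $t_{ik}$, so the rate is exponential. ∎

**Remark 4.2 (Adding products).** Appending to $h_\partial$ all products of its entries makes $\mathcal Q(h_\partial)$ closed under multiplication. The resulting Schmüdgen-type hierarchy converges exponentially under Condition 3 alone.

### 4.2 Optimal control

Consider the infinite-horizon problem of [11, 16], with polynomial dynamics $\dot y=f(y,u)$, polynomial running cost $g$, discount $\beta>0$ and constraints $(y,u)\in Y\times U=S(h)$. Let $V^\star$ be its value function and $\mu_0$ a probability measure on $Y$. The hierarchy is
$$\overline V_\ell=\sup\Big\{\int V\,d\mu_0:\ V\in\mathbb R[y],\ g-\beta V+f\cdot\nabla V\in\mathcal Q_\ell(h)\Big\}.$$

**Condition 4.** The set $Y$ is the closure of its interior, $U$ is convex, and $V^\star$ extends analytically near $Y$. The function $q=g-\beta V^\star+f\cdot\nabla V^\star$ has positive definite Hessian in $u$ on $Y\times U$. For each $y\in Y$, its minimum over $U$ is zero and is attained at an interior point $u^\star(y)$.

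**Corollary 4.3 (Exponential rate for optimal control).** Under Condition 4,
$$0\le\int V^\star d\mu_0-\overline V_\ell\le Ce^{-c\ell}.$$

*Proof.* By strict convexity and the implicit function theorem, $u^\star$ extends analytically near $Y$ as a critical point of $q(y,\cdot)$. The analytic function $q(y,u^\star(y))$ vanishes on $Y$, hence near $Y$. Taylor's formula gives $q=(u-u^\star)^\top H(u-u^\star)$, where
$$H=\int_0^1(1-\theta)\nabla_u^2q\big(y,u^\star+\theta(u-u^\star)\big)\,d\theta.$$
This matrix is analytic and positive definite near $Y\times U$. Its Cholesky factorization writes $q$ as a sum of analytic squares.

Every polynomial with $g-\beta V+f\cdot\nabla V\ge0$ on $Y\times U$ satisfies $V\le V^\star$ [11], so Condition 2 holds with $T=-\mu_0$. A large negative constant satisfies Condition 1. Apply Theorem 3.5. ∎

## 5 Optimality of the rates

We return to exit location. For $2\ell\ge\deg g$, the boundary constraint forces every feasible $v$ to have degree at most $2\ell$.

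### 5.1 The exponential rate

**Proposition 5.1 (Exponential lower bounds).**

1. Under Condition 3, $\limsup E_\ell^{1/\ell}>0$ unless $v^\star$ agrees near $x_0$ with an entire function.
2. For every $n\ge2$, there is an instance on the unit ball with $E_\ell\ge e^{-C\ell}$.

*Proof.* If $v$ is feasible, then $v^\star-v$ is a nonnegative supersolution. The weak Harnack inequality [7, Theorem 8.18] gives, on a fixed small ball $B$ around $x_0$,
$$\|v^\star-v\|_{L^1(B)}\le C\big(v^\star(x_0)-v(x_0)\big).\tag{9}$$

Suppose $E_\ell^{1/\ell}\to0$, and choose $v_\ell$ feasible at level $\ell$ and within $\ell^{-\ell}$ of optimal. By (9) and (2), $|v_{\ell+1}-v_\ell|_1^{1/\ell}\to0$. Thus $v_\ell$ converges locally uniformly on $\mathbb C^n$, and the limit equals $v^\star$ on $B$. This proves item 1.

For item 2, put $s=|x|^2$, $a=4-s^2$ and $b=(2n+4)(2+s)-8s$. Take $\mathrm F=\sqrt2\,a\,\mathrm{Id}$, $f_0=ab\,x$ and $g=x_1/3$, so that $\mathcal G=a(a\Delta+b\,x\cdot\nabla)$. The solution is $v^\star=x_1/(2+s)$, because
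$$\Delta v^\star=-\frac{bx_1}{(2+s)^3},\qquad x\cdot\nabla v^\star=\frac{ax_1}{(2+s)^3}.$$
For feasible $v$, the polynomial $p=(2+s)(v^\star-v)$ has degree at most $2\ell+2$. It has modulus $\sqrt2$ at $(\mathrm i\sqrt2,0,\dots,0)$, so $|p|_1\ge2^{-\ell-1}$. Now (2) and (9) give the claim. ∎

### 5.2 The root-exponential rate

Let $n\ge3$, and write $x=(\xi,x_n)$, $s=|x|^2$ and $\omega=\sqrt{1+s}$. Define
$$t=x_n-s\omega,\qquad X=\{t>0\},\qquad P=x_n^2-s^2(1+s).$$
The function $s\omega=\sqrt{|x|^4+|x|^6}$ is convex. So $t$ is concave, analytic and positive somewhere, and $X$ is convex with analytic boundary.

The zero set of $P$ is the union of $\partial X$ and its mirror image $W=\{x_n=-s\omega\}$. These two hypersurfaces touch only at the origin. On $\overline X$ we have $s(1+s)\le1$, hence $s<2/3$. Put $(\chi_1,\chi_2,\chi_3)=(x_1,x_2,-x_1x_2)$ and
$$q_j=(x_n+s)^2+(x_n-s)^2(\chi_j-s^2),$$
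$$h=(x_n,P,1-s),\qquad h_\partial=(P,-P,1-s,q_1,q_2,q_3).$$
Clearly $S(h)=\overline X$. On $\partial X$,
$$q_j=s^2\big[(\omega+1)^2+(\omega-1)^2(\chi_j-s^2)\big]\ge3s^2.$$
On $W$,
$$q_j=s^2(\omega+1)^2\hat\chi_j,\qquad\hat\chi_j:=\chi_j-s^2\big(1-(\omega+1)^{-4}\big).$$
On $W\setminus\{0\}$, the inequalities $\hat\chi_1,\hat\chi_2\ge0$ force $x_1,x_2>0$ and hence $\hat\chi_3<0$. Thus $S(h_\partial)=\partial X$. With Brownian motion and $g=-|x|^2$, Assumption 1 and Condition 3 hold.

**Theorem 5.2 (Root-exponential lower bound).** For this instance and every $x_0\in X$,
$$E_\ell\ge e^{-C\sqrt\ell}.$$

*Proof.* Near the origin, $W$ is an analytic graph $x_n=-|\xi|^2+O(|\xi|^4)$. We regard analytic functions on $W$ as power series in $\xi$, with the submultiplicative norms $|G|_\rho=\sum_\alpha|G_\alpha|\rho^{|\alpha|}$. Fix $\rho\in(0,1]$ for which $x_n$, $s$, $\omega$, $\sqrt{1-s}$ and the $\hat\chi_j$ have finite norm. Put $\hat\chi_0=1$.

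**Step 1: certificates have at most exponential size on $W$.** We claim that every $p\in\mathcal Q_\ell(h_\partial)$ has a representation
$$p|_W=\sum_{j=0}^3\hat\chi_j\sum_\nu F_{j\nu}^2,\qquad\sum_{j,\nu}|F_{j\nu}|_\rho^2\le C^\ell\|p\|_{\partial X}.\tag{10}$$
On $\{P=0\}$ we have $p=\sigma_0+\sum_{j=1}^3\sigma_jq_j+\sigma_4(1-s)$. Let $f$ range over the polynomials, of degree at most $\ell$, whose squares make up $\sigma_0,\dots,\sigma_4$.

Put $z=\omega$ on $\partial X$ and $z=-\omega$ on $W$. On both hypersurfaces,
$$x_n=z^3-z,\qquad|\xi|^2=\varrho(z):=z^2-1-(z^3-z)^2.$$
Write $f$ as a sum of terms $x_n^k|\xi|^{2l}H(\xi)$ with $H$ harmonic, and substitute these two expressions. The result is a polynomial $\tilde f(\xi,z)$ of degree at most $3\ell$. It is harmonic in $\xi$ and equals $f$ on both hypersurfaces.

On the interval $I=[1.05,1.1]$ we have $\varrho>0$. The points with $z\in I$ and $|\xi|^2=\varrho(z)$ correspond to a compact subset of $\partial X\setminus\{0\}$. There $1-s$ and the $q_j$ are bounded below by a positive constant, so
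$$\sum_f\tilde f^2\le C\|p\|_{\partial X}.$$
The left side is subharmonic in $\xi$. The bound therefore extends to the solid $\{z\in I,\ |\xi|^2\le\varrho(z)\}$. Integrating over a ball in this solid and using (2), we get $\sum_f|\tilde f|_1^2\le C^\ell\|p\|_{\partial X}$. Substituting $z=-\omega$ proves (10).

**Step 2: an almost positive functional on $W$.** Fix $K\ge1$ with $\sum_{\gamma\in\mathbb Z^{n-1}\setminus\{0\}}e^{-K\gamma\cdot\gamma}\le\frac12$. For a large integer $N$, put
$$\delta=e^{-30KN},\qquad M(\alpha)=\delta^{|\alpha|}e^{K\alpha\cdot\alpha}.$$
Define a linear form on power series by
$$\Phi(G)=\sum_{|\alpha|\le3N}(-1)^{\alpha_1\alpha_2}M(\alpha)G_\alpha.$$
For $|\alpha|\le3N$ we have $M(\alpha)\le\delta^{0.9|\alpha|}$. Hence
$$|\Phi(G)|\le(\delta^{0.9}/\rho')^k|G|_{\rho'}\qquad\text{if }G=O(|\xi|^k)\text{ and }\rho'\ge\delta^{0.9}.\tag{11}$$

Each $\hat\chi_j$ has the form $(-1)^{\gamma_1\gamma_2}\xi^\gamma+O(|\xi|^4)$, with $\gamma\in\{0,\mathbf e_1,\mathbf e_2,\mathbf e_1+\mathbf e_2\}$. Let $F$ be a polynomial of degree at most $N$, and put $D=\sum_\alpha F_\alpha^2M(2\alpha+\gamma)$. We have the identity
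$$M(\alpha+\beta+\gamma)=\sqrt{M(2\alpha+\gamma)M(2\beta+\gamma)}\;e^{-K(\alpha-\beta)\cdot(\alpha-\beta)}.$$
In $\Phi((-1)^{\gamma_1\gamma_2}\xi^\gamma F^2)$, the diagonal terms sum to $D$. By the choice of $K$, the absolute values of the other terms sum to at most $D/2$.

For the remainder of $\hat\chi_j$, let $|\mu|\ge4$ and $|\alpha+\beta+\mu|\le3N$. Then
$$\frac{M(\alpha+\beta+\mu)}{M(\alpha+\beta+\gamma)}\le\delta^{|\mu|-2}e^{6KN|\mu|}\le\delta^{0.3|\mu|}.$$
It follows that $\Phi(\hat\chi_jF^2)\ge(\frac12-C\delta^{1.2})D\ge0$ for large $N$.

For a power series $F$, truncation at degree $N$ changes $\hat\chi_jF^2$ by a series that is $O(|\xi|^N)$ and has $\rho$-norm at most $C|F|_\rho^2$. So (11) gives $\Phi(\hat\chi_jF^2)\ge-\delta^{N/2}|F|_\rho^2$ for large $N$.

Now take $N=\lceil A\sqrt\ell\rceil$, with $A$ a sufficiently large constant. By (10),
$$\Phi(p|_W)\ge-e^{-15KN^2}C^\ell\|p\|_{\partial X}\ge-\delta^3\|p\|_{\partial X}\qquad(p\in\mathcal Q_\ell(h_\partial)).\tag{12}$$
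With this choice, $\delta$ decays faster than every power of $\ell$.

**Step 3: a small error controls derivatives.** Suppose that $v$ is feasible at level $\ell$ and that
$$\epsilon:=v^\star(x_0)-v(x_0)\le\delta^{10n}.$$
Put $p=g-v$ and $p^\star=g-v^\star$. By Hopf's lemma, the Green function with pole $x_0$ is at least $c\operatorname{dist}(\cdot,\partial X)$, and the Poisson kernel is at least $c$. Green's representation of $v^\star-v$ gives
$$\int_X\operatorname{dist}(x,\partial X)\,\Delta v\,dx+\int_{\partial X}p\le C\epsilon,\tag{13}$$
and both integrands are nonnegative.

Markov's inequality on convex bodies [19] states that $\|\nabla f\|_X\le C\ell^2\|f\|_X$ for $\deg f\le2\ell$. Thus $\Delta v\ge\frac12\|\Delta v\|_X$ on some ball of radius $c\ell^{-2}$ inside $X$. By (13), $\|\Delta v\|_X\le C\ell^{2n+2}\epsilon$.

Put $\lambda=\|p\|_{\partial X}$. The maximum principle gives $\|p-p^\star\|_X\le\lambda+C\|\Delta v\|_X$, so $\|p\|_X\le\lambda+C$. By Markov's inequality, $p\ge\lambda/2$ on a piece of $\partial X$ of radius $c\ell^{-2}\min\{\lambda,1\}$. Then (13) gives $\lambda\le C\ell^2\epsilon^{1/n}$. Altogether,
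$$\|p-p^\star\|_X\le\ell^C\delta^{10},\qquad\|\partial^\alpha p\|_X\le C(C\ell^2)^{|\alpha|}\quad\text{for all }\alpha.\tag{14}$$
The interpolation inequality $\|f\|_{C^2}\le C\|f\|_{C^0}^{1/3}\|f\|_{C^3}^{2/3}$ on $\overline X$ now yields
$$\|p-p^\star\|_{C^2(\overline X)}\le\ell^C\delta^{10/3}\le\delta^3.\tag{15}$$

**Step 4: contradiction.** We have $\Delta p^\star=-2n$ in $X$ and $p^\star=0$ on $\partial X$. As in Theorem 4.1, $p^\star=at$ near the origin with $a$ analytic. Hopf's lemma gives $a(0)>0$. On $W$ we have $t=-2s\omega=-2|\xi|^2+O(|\xi|^4)$.

By (15), the Taylor polynomial of degree two of $p|_W$ is therefore $-2a(0)|\xi|^2$, up to coefficients of size $O(\delta^3)$. Expanding $p$ at the origin and using (14) shows that $p|_W$ has norm at most $C$ at radius $\rho'=\ell^{-2}$. Apply (11) with $k=3$ to its Taylor remainder. This gives
$$\Phi(p|_W)\le-2a(0)\delta^2+C\delta^3+C\ell^6\delta^{2.7}\le-a(0)\delta^2,$$
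which contradicts (12) for large $\ell$. Hence $E_\ell\ge\delta^{10n}\ge e^{-C\sqrt\ell}$. ∎

## 6 Limitations

Smoothness of the boundary cannot be dropped from Theorem 4.1. The following example satisfies Assumption 1 after rescaling.

**Proposition 6.1 (Corners).** For Brownian motion in $X=(-1,1)^2$, with $x_0=0$ and $g=-|x|^2$, we have $E_\ell\ge c\ell^{-8}$.

*Proof.* Let $v$ be feasible, and put $p=g-v$, $u=v^\star-v$ and $\epsilon=u(0)$. The function $u$ is nonnegative and superharmonic. It lies in $H^2(X)$ because $X$ is convex.

The function $\psi=(1-x_1^2)(1-x_2^2)e^{-2|x|^2}$ satisfies $\Delta\psi\ge(16|x|^2-12)\psi$ on $X$. Green's identity and the mean value inequality give
$$\int_X\psi\,\Delta v+\int_{\partial X}|\nabla\psi|\,p=-\int_Xu\,\Delta\psi\le C\int_{|x|<1}u\le C\epsilon.$$
Arguing as after (13), Markov's inequality on the square and on each edge yields $\|\Delta v\|_X\le C\ell^8\epsilon$ and $\|p\|_{\partial X}\le C\ell^4\epsilon$. The second derivatives of $p$ along the edges are then $O(\ell^8\epsilon)$. At a corner,
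$$-4=\Delta g=\Delta v+\partial_1^2p+\partial_2^2p=O(\ell^8\epsilon).\qquad∎$$

Our constants depend on the domain of analyticity and on the identity (3), and we do not estimate them. Corollary 4.3 needs more regularity than the optimal control results of [16], whereas the first bound of Theorem 4.1 needs no additional hypothesis. We do not treat the volume LPs of [16], whose optimal functions vanish on an open set and are not analytic.

## 7 Conclusion

Under the hypotheses of [16], the worst-case error of the exit location hierarchy is $e^{-\Theta(\sqrt\ell)}$ in every dimension $n\ge3$. It is $e^{-\Theta(\ell)}$ for algebraically regular boundaries, and also when products of the boundary constraints are allowed. We leave open whether the root-exponential regime occurs in the plane, and what the exact algebraic rates are on domains with corners.
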